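\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\dom}{\mathtt{dom}\,}

\begin{document}
\title{Sharp Acceptance Tests for Learning-based Iterative Methods in Nonconvex Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned module can be placed inside a proximal gradient loop if a scheduling policy decides which of its proposals to keep. In the Flexible Iterative Modularization Algorithm (FIMA) of Liu et al., convergence of the whole sequence rests on a decrease of order $t^2$ for a proposal at distance $t$. This paper determines how much decrease $\omega(t)$ is needed. If the policy also checks a residual, every trajectory has finite length on every semi-algebraic problem as soon as $\int_0\log\log(1/\omega(t))\,dt<\infty$. Thus $\omega$ may be doubly exponentially flat. If the policy checks only the decrease, each problem with semi-algebraic data has a gauge $N(\delta)$, equal to $1$, $\log\log(1/\delta)$, $\log(1/\delta)$ or $\delta^{-\sigma}$ with $\sigma<1/2$, and all trajectories converge when $\int_0N(\omega(t))\,dt<\infty$. Under a mild regularity condition on $\omega$, we prove converses to both results for each individual problem. We also show that the original error-control policy of FIMA can cycle, and we find the constant parameters for which it is safe.
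\end{abstract}

\begin{IEEEkeywords}
Nonconvex optimization, Learned modules, Sufficient decrease, Global convergence, Semi-algebraic geometry.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a signal from degraded measurements is a basic task in imaging and learning. A common model for it is
\begin{equation}
\min_{x\in\R^D}\ \Psi(x):=f(x)+g(x),\label{eq:psi}
\end{equation}
with a smooth fidelity $f$ and a nonsmooth prior $g$, neither of which need be convex. The Proximal Gradient (PG) method converges on such models when $\Psi$ is coercive and semi-algebraic \cite{ABS}, but it makes no use of training data. Trained networks often make much better moves, yet their iterations need not converge.

Liu et al.\ \cite{FIMA} combined the two in FIMA. At each iteration an arbitrary module proposes a point, a policy accepts or rejects it, and a PG step refines the result. Their explicit policy (eFIMA) accepts any proposal that does not increase $\Psi$, and it yields critical accumulation points. Their main result \cite[Theorem~2]{FIMA} asserts that an error-control policy (iFIMA) yields a Cauchy sequence when $\Psi$ is semi-algebraic. The argument rests on the inequality
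\begin{equation}
\Psi(x)-\Psi(u)\geq c\|u-x\|^2\label{eq:quad}
\end{equation}
for every accepted move from $x$ to $u$.

Inequality \eqref{eq:quad} takes away much of what a good module offers. It can reject a global minimizer forever. Near the minimizer of $\Psi(x)=x^4$, it prevents every module from converging faster than $1/k$ (Remark~\ref{rem:speed}). This paper replaces the right side of \eqref{eq:quad} by $\omega(\|u-x\|)$ and asks which functions $\omega$ still force convergence for all modules. Our contributions are as follows.
\begin{enumerate}
\item We give a residual-based policy that accepts every move satisfying \eqref{eq:quad}, and many more. If $\int_0\log\log(1/\omega)<\infty$, its trajectories have finite length on all semi-algebraic problems. The total objective value lost by rejecting proposals is finite. The integral condition is sharp (Theorem~\ref{thm:res}).
\item For the policy that checks only the decrease, we find a necessary and sufficient condition on $\omega$ for each problem with semi-algebraic data (Theorem~\ref{thm:val}). On every such problem, some power $t^p$ with $p>2$ suffices. The threshold is not determined by the worst {\L}ojasiewicz exponent of $\Psi$.
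\item We show that the error control of \cite{FIMA} does not always imply \eqref{eq:quad}, and that its convergence theorem needs a further restriction on the parameters. We find this restriction exactly for constant parameters (Proposition~\ref{prop:ifima}). The corrected theorem is a special case of each of our two theorems.
\end{enumerate}

\section{Related Work}

\subsection{Classical Descent Frameworks}
Absil, Mahony and Andrews \cite{AMA} proved convergence of descent methods on analytic functions when the decrease dominates the step length times the current gradient norm. For nonsmooth functions with the Kurdyka-{\L}ojasiewicz (K{\L}) property, the standard framework combines \eqref{eq:quad} with a subgradient bound \cite{AB,ABS,BST,FGP}. Recent work extends it to locally Lipschitz gradients and nonmonotone line searches \cite{JKM,KL,JW}, again with a quadratic decrease term. Qian and Pan \cite{QP} allow a decrease $t^{p+1}$ when it is matched by a subgradient of size $t^p$.

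Methods that insert free moves between PG steps are the closest to ours. The monotone accelerated methods in \cite{LL,LZLV} only compare objective values, and their analyses give subsequence convergence and rates for the values. The method of \cite{TSP} gives convergence of the iterates when the free direction is bounded by a multiple of the residual. General forcing functions $\omega$ are classical in subsequence convergence theory \cite{OR}. We know of no earlier characterization of those that force the whole sequence to converge.

\subsection{Safeguarded Learning-based Methods}
Besides FIMA, learned updates have been safeguarded by fixed-point residuals in convex problems \cite{Heaton} and by objective values in smoothed nonconvex problems \cite{ZYLC}. Sucker and Ochs \cite{SO} bound the probability that a trained optimizer satisfies the conditions of \cite{ABS}. These works provide sufficient conditions. Like \cite{FIMA}, we make no assumption on the module, and we also prove necessity.

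\section{The Proposed Algorithms}
Throughout, $\nabla f$ is $L$-Lipschitz on $\R^D$, $g$ is proper and lower semi-continuous, and $\Psi$ is coercive and semi-algebraic. We write $\partial$ for the limiting sub-differential and call $x$ critical if $0\in\partial\Psi(x)$. All proofs are in the Appendix.

\subsection{Abstract Modules and Refinements}
A \emph{refinement} assigns to each $v\in\dom\Psi$ a nonempty set $\cR(v)$, such that for some $\alpha,b>0$:
\begin{itemize}
\item[(R1)] $\Psi(w)+\alpha\|w-v\|^2\leq\Psi(v)$ for $w\in\cR(v)$;
\item[(R2)] $\dist(0,\partial\Psi(w))\leq b\|w-v\|$ for $w\in\cR(v)$;
\item[(R3)] if $w_j\in\cR(v_j)$ and $v_j,w_j\to x$, then $\Psi(w_j)\to\Psi(x)$.
\end{itemize}
These are the conditions of \cite{ABS}, imposed on the numerical step alone. The main example is the PG step
\begin{equation}
\cR(v)=\bigcup_{\gamma\in[\gamma_-,\gamma_+]}\prox_{\gamma g}\big(v-\gamma\nabla f(v)\big),\qquad 0<\gamma_-\leq\gamma_+<1/L,\label{eq:pg}
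\end{equation}
which is the one-block case of Corollary~\ref{cor:block}. We call $\cR$ semi-algebraic if its graph is. This holds for \eqref{eq:pg} when $f$ and $g$ are semi-algebraic.

At iteration $k$ the module proposes a point $u^k$. In \cite{FIMA} this is $\cA_g\circ\cA_f(x^k)$, and here it may be any point of $\R^D$. A \emph{run} of an algorithm is a sequence generated from any $x^0\in\dom\Psi$, with any proposals and any selections from $\cR$.

A \emph{forcing function} is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It \emph{has order} $p\in[0,\infty]$ if $\log\omega(t)/\log t\to p$ as $t\downarrow0$. Powers, powers with logarithmic factors, and functions that decay faster than every power all have an order. We assume an order only in the converse statements.

\subsection{Explicit Policy: A Test on the Decrease}
Alg.~\ref{alg:val} interpolates between eFIMA, which corresponds to $\omega\equiv0$, and the quadratic test \eqref{eq:quad}.

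\begin{algorithm}[h]
\caption{FIMA with a forcing function}\label{alg:val}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\Psi$ and a forcing function $\omega$.
\FOR{$k=0,1,\dots$}
\STATE Receive a proposal $u^k$.
\STATE Set $v^k=u^k$ if $\Psi(x^k)-\Psi(u^k)\geq\omega(\|u^k-x^k\|)$, and $v^k=x^k$ otherwise.
\STATE Choose $x^{k+1}\in\cR(v^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The module pays for its moves with objective value, and the refinement uses up the same resource. The following notion measures, up to a constant, how many iterations near a critical point can each decrease $\Psi$ by at least $\delta$.

\begin{defi}\label{def:gauge}
A \emph{gauge} is one of the functions $N$ below, with its comparison function $H$:
\[
\begin{array}{c|cccc}
N(\delta)&1&\log\log(1/\delta)&\log(1/\delta)&\delta^{-\sigma},\ \ 0<\sigma<1/2\\ \hline
H(r)&0&r^{1+c}&(1-c)r&r-c\,r^{1/(1-\sigma)}
\end{array}
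\]
The formulas for $N$ apply for $\delta\leq e^{-e}$, and $N$ is constant from there on. The gauge is \emph{valid} at a critical point $\bar x$ if, for some $c,\eta\in(0,1)$,
\[
\Psi(w)-\Psi(\bar x)\leq H\big(\Psi(v)-\Psi(\bar x)\big)
\]
whenever $w\in\cR(v)$, $\|v-\bar x\|<\eta$ and $0<\Psi(v)-\Psi(\bar x)<\eta$.
\end{defi}

Gauges are ordered from left to right, and the powers by increasing $\sigma$. Every gauge larger than a valid one is valid. In the normalization of \cite{FIMA}, $\Psi$ has \emph{exponent} $\theta\in(0,1]$ at $\bar x$ if, for some $c>0$,
\begin{equation}
\dist(0,\partial\Psi(x))\geq c\,(\Psi(x)-\Psi(\bar x))^{1-\theta}\label{eq:loj}
\end{equation}
whenever $x$ is close to $\bar x$ and $\Psi(x)-\Psi(\bar x)$ is small and positive.

\begin{prop}\label{prop:gauge}
(i) Let $\Psi$ have exponent $\theta$ at a critical point. Then the gauge $1$ is valid there if $\theta=1$, the gauge $\log\log(1/\delta)$ if $1/2<\theta<1$, the gauge $\log(1/\delta)$ if $\theta=1/2$, and the gauge $\delta^{-(1-2\theta)/(2-2\theta)}$ if $\theta<1/2$.

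(ii) If $\cR$ is semi-algebraic, every critical point $x$ has a least valid gauge $N_x$. Only finitely many gauges occur in this way, and their exponents $\sigma$ are rational.
\end{prop}

For semi-algebraic $\cR$ we may therefore define the \emph{gauge of the problem}, denoted $N_\Psi$, as the least gauge that is valid at all but finitely many critical points. It depends on $\Psi$ and $\cR$ only.

\begin{thm}\label{thm:val}
Every run of Alg.~\ref{alg:val} is bounded, and its accumulation points are critical.

(i) Suppose that at every critical point, with at most countably many exceptions, some valid gauge $N$ satisfies
\begin{equation}
\int_0^1N(\omega(t))\,dt<\infty.\label{eq:int}
\end{equation}
Then every run converges to a critical point.

(ii) Let $\cR$ be semi-algebraic and let $\omega$ have an order. Then all runs converge if and only if \eqref{eq:int} holds for $N=N_\Psi$. If it fails, there are a continuous map $\cA:\R^D\to\R^D$ and a run with $u^k=\cA(x^k)$ whose accumulation points form a nondegenerate arc.
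\end{thm}

\begin{remark}
Since $\sigma<1/2$, a quadratic $\omega$ satisfies \eqref{eq:int} for every gauge, so (i) contains the convergence result under \eqref{eq:quad}. For $\omega(t)=ct^p$, part (ii) says that all runs converge exactly when $p<p_\Psi$. Here $p_\Psi=1/\sigma>2$ if $N_\Psi=\delta^{-\sigma}$, and $p_\Psi=\infty$ for the other gauges. Sec.~\ref{sec:app} shows that $p_\Psi$ can be any rational number above $2$. Hence a function of order $p$ works on all problems with semi-algebraic data if and only if $p\leq2$.
\end{remark}

\begin{remark}
Every proposal in the divergent run of (ii) is accepted and strictly decreases $\Psi$. Applying (ii) with a sufficiently flat $\omega$ therefore shows that eFIMA has a divergent run on every problem with $N_\Psi\neq1$.
\end{remark}

\subsection{Implicit Policy: A Test on the Residual}
We first examine the policy of iFIMA \cite[Alg.~2]{FIMA}, with constant parameters $0<2C<\mu$ and $0<\gamma<1/L$. From the current point $x$ and the proposal $u$, it computes
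\[
z=u-\gamma\big(\nabla f(u)+\mu(u-x)\big),\qquad\tilde u\in\prox_{\gamma g}(z),\qquad d=\frac{z-\tilde u}{\gamma}+\nabla f(\tilde u)+\mu(\tilde u-x).
\]
It sets $v=\tilde u$ if $\|d\|\leq C\|\tilde u-x\|$ and $v=x$ otherwise, and then takes a PG step from $v$. The derivation of \eqref{eq:quad} in \cite[Proposition~1]{FIMA} treats a critical point of a nonconvex auxiliary function as a global minimizer. The next result repairs this step.

\begin{prop}\label{prop:ifima}
Let $\beta=(1/\gamma+L)/2$. If $\mu-C>\beta$, then $\Psi(x)-\Psi(v)\geq(\mu-C-\beta)\|v-x\|^2$, and every run of iFIMA converges to a critical point. If $\mu-C\leq\beta$, there is a problem with $D=1$ and semi-algebraic $f,g$ on which iFIMA has a run of period two.
\end{prop}

Thus, when the error control is safe on all problems, it is at least as restrictive as \eqref{eq:quad}. Alg.~\ref{alg:res} uses first-order information to relax the test instead. A small residual, at the current point or at the proposal, lowers the decrease that the proposal must deliver.

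\begin{algorithm}[h]
\caption{FIMA with a residual test}\label{alg:res}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\Psi$, a forcing function $\omega$, $\nu>0$, and $\rho_0=1$.
\FOR{$k=0,1,\dots$}
\STATE Receive a proposal $u^k$. Put $t=\|u^k-x^k\|$ and $G=\Psi(x^k)-\Psi(u^k)$.
\STATE If $G\leq0$, reject. Otherwise choose $w\in\cR(u^k)$, and accept exactly when
\[
\text{(a)}\ \ G\geq\nu t\min\{t,\rho_k\}\qquad\text{or}\qquad\text{(b)}\ \ G\geq\max\{\omega(t),\ \nu t\|w-u^k\|\}.
\]
\STATE On acceptance, set $v^k=u^k$ and $x^{k+1}=w$. On rejection, set $v^k=x^k$ and choose $x^{k+1}\in\cR(x^k)$.
\STATE $\rho_{k+1}=\|x^{k+1}-v^k\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Test (a) joins \eqref{eq:quad} with a proximal form of the condition in \cite{AMA}. Test (b) admits long moves that land at nearly critical points. Each iteration takes at most two refinements. Our main theorem shows that the floor $\omega$ in (b) can be extremely small, whatever the problem.

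\begin{thm}\label{thm:res}
Every run of Alg.~\ref{alg:res} is bounded, has only critical accumulation points, and satisfies
\begin{equation}
\sum_{k}\max\{\Psi(x^{k+1})-\Psi(u^k),0\}<\infty.\label{eq:regret}
\end{equation}
(i) Suppose that, near $t=0$,
\begin{equation}
\int_0\log\log\frac1{\omega(t)}\,dt<\infty.\label{eq:loglog}
\end{equation}
Then every run satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$ and converges to a critical point $x^*$ with $\Psi(x^*)\leq\liminf_k\Psi(u^k)$.

(ii) Let $\cR$ be semi-algebraic, and let $\omega$ have an order and violate \eqref{eq:loglog}. Then all runs converge if and only if $N_\Psi=1$. If $N_\Psi\neq1$, a fixed continuous module produces a divergent run.
\end{thm}

For example, $\omega(t)=\exp(-\exp(t^{-s}))$ with $s>0$ works on all semi-algebraic problems if and only if $s<1$.

\begin{remark}\label{rem:sub}
Part (i) remains true if $\|w-u^k\|$ in test (b) is replaced by the norm of any element of $\partial\Psi(u^k)$. With suitable constants, the steps considered in \cite{QP} pass this version of the test for a power function $\omega$.
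\end{remark}

\begin{remark}\label{rem:speed}
Let $f=0$ and $g(x)=x^4$ on $\R$. Under \eqref{eq:quad}, an accepted move from $x$ has length at most $x^2/\sqrt c$, and the refinement has length $O(|x|^3)$. So $|x^{k+1}|\geq|x^k|-K|x^k|^2$ for a constant $K$. From a small nonzero start, no module converges faster than a multiple of $1/k$. In contrast, test (b) accepts the proposal $u=0$ at once if $\omega(t)\leq t^4$. More generally, under \eqref{eq:loglog}, a module that proposes a global minimizer infinitely often makes Alg.~\ref{alg:res} converge to a global minimizer.
\end{remark}

Power forcing functions also give rates.

\begin{cor}\label{cor:rate}
Let $\omega(t)=ct^p$ with $p\geq2$. Let a run of either algorithm converge to a point $x^*$ at which $\Psi$ has exponent $\theta$. The convergence is finite if $\theta=1$, and linear if $1/2\leq\theta<1$. If $\theta<1/2$, put $p_\theta=(2-2\theta)/(1-2\theta)$. Then
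\[
\|x^k-x^*\|=\begin{cases}O\big(k^{1-p_\theta/p}\big)&\text{for Alg.~\ref{alg:val}, if }p<p_\theta,\\[2pt]O\big(k^{-\min\{\theta,1/p\}/(1-2\theta)}\big)&\text{for Alg.~\ref{alg:res}.}\end{cases}
\]
\end{cor}

At $p=2$ both bounds equal the classical rate $k^{-\theta/(1-2\theta)}$ of \cite{AB}. Alg.~\ref{alg:res} keeps that rate up to $p=1/\theta$.

\subsection{Multi-block Extension}
Suppose that $x=(x_1,\dots,x_n)$ and $g(x)=\sum_ig_i(x_i)$, with each $g_i$ proper and lower semi-continuous. Let $\cR(v)$ consist of the outcomes $w$ of one alternating sweep \cite{BST}:
\begin{equation}
w_i\in\prox_{\gamma_ig_i}\big(v_i-\gamma_i\nabla_if(w_{<i},v_{\geq i})\big),\qquad\gamma_i\in[\gamma_-,\gamma_+],\quad i=1,\dots,n.\label{eq:sweep}
\end{equation}
Here the module acts between sweeps and may change all blocks at once, whereas the multi-block scheme of \cite{FIMA} calls a module before each block update.

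\begin{cor}\label{cor:block}
The sweep \eqref{eq:sweep} is a refinement, and it is semi-algebraic if $f$ and all $g_i$ are. Hence Theorems~\ref{thm:val} and~\ref{thm:res} and Corollary~\ref{cor:rate} apply to it.
\end{cor}

\section{Applications}\label{sec:app}
Theorem~\ref{thm:res}(i) needs no information about the gauge. We now evaluate the criterion of Theorem~\ref{thm:val} on three models, with the refinement \eqref{eq:pg}. The indicator function of a set $P$ is denoted by $\chi_P$.

\textbf{Sparse Deconvolution.} Let $\Psi(x)=\|y-Bx\|^2+\lambda\|x\|_0+\chi_P(x)$, where $B$ is any matrix, $\lambda>0$, and $P$ is a nonempty polytope. This is the $\ell_0$ model of \cite{FIMA}, with a constraint that ensures coercivity. Let $\bar x$ be critical, and let $V$ be the coordinate subspace of its support. Points that are close to $\bar x$ in both position and value have the same support as $\bar x$. At such points $\Psi$ agrees up to a constant with the convex function $\|y-B\,\cdot\|^2+\chi_{P\cap V}$, and every subgradient of $\Psi$ is a subgradient of that function. The latter has exponent $1/2$ \cite{LP}, so $N_\Psi$ is at most $\log(1/\delta)$. Thus Alg.~\ref{alg:val} converges with $\omega(t)=\exp(-1/\sqrt t)$, and it converges linearly with every power $t^p$, $p\geq2$.

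\textbf{A Bilinear Model.} Let $f=0$ and $g(x)=x_1^2x_2^2+\chi_{[-1,1]^2}(x)$. The critical points are the points of the square on the two axes. Along the diagonal, $\|\nabla\Psi\|$ is of order $\Psi^{3/4}$, so the exponent at the origin is at most $1/4$. An argument based on this exponent would require $p<3$. However, $|\partial_2\Psi|=2|x_1|\sqrt\Psi$ and $|\partial_1\Psi|=2|x_2|\sqrt\Psi$, so the exponent is $1/2$ at every other critical point. Theorem~\ref{thm:val} disregards the origin and again permits $\omega(t)=\exp(-1/\sqrt t)$.

\textbf{An Unobserved Coordinate.} Let $f=0$ and $g(x)=\chi_{[-1,1]}(x_1)+|x_2|^q$, with rational $q\geq1$. The critical set is a segment, and the refinement leaves $x_1$ unchanged. For $q=1$ it sends small values of $x_2$ to $0$. For $q>1$ it solves $|w_2|+\gamma q|w_2|^{q-1}=|v_2|$. It follows that
\[
N_\Psi(\delta)=\begin{cases}1,&q=1,\\ \log\log(1/\delta),&1<q<2,\\ \log(1/\delta),&q=2,\\ \delta^{-(q-2)/(2q-2)},&q>2.\end{cases}
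\]
So every gauge allowed by Proposition~\ref{prop:gauge}(ii) occurs. For $q=4$ and $\omega(t)=t^3\log^s(1/t)$ near $0$, all runs of Alg.~\ref{alg:val} converge if and only if $s>3$.

\section{Conclusion}
We determined how much decrease a scheduling policy must demand from an arbitrary module on a semi-algebraic problem. For a test on the decrease alone, the answer is an integral condition that depends on the speed of the refinement along arcs of critical points. A residual check reduces it to a single $\log\log$ condition for all problems. These results concern the worst case over modules. We have not evaluated the relaxed tests on trained networks.

\appendices
\section{Proofs}
Sec.~\ref{sec:prelim} collects the cited facts and two estimates shared by both algorithms. The remaining subsections follow the order of the statements. The letters $c$ and $K$ denote positive constants that may change from line to line.

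\subsection{Preliminaries}\label{sec:prelim}
We use the following facts.
\begin{itemize}
\item[(F1)] A proper lower semi-continuous semi-algebraic function has finitely many critical values. At each critical point it satisfies \eqref{eq:loj} for some $\theta\in(0,1]$ \cite{BDLS}.
\item[(F2)] Sets defined by first-order formulas over semi-algebraic sets are semi-algebraic. Semi-algebraic families of nonempty sets have semi-algebraic selections. A semi-algebraic function of one variable is piecewise continuous and monotone. An infinite semi-algebraic set contains an injective continuous semi-algebraic arc \cite{DM}.
\item[(F3)] If $h:Z\times(0,\infty)\to\R$ is semi-algebraic, there is a finite set $E\subset\mathbb Q$ with the following property. For each $z\in Z$, either $h(z,r)=0$ for small $r$, or $h(z,r)/r^a$ has a finite nonzero limit as $r\downarrow0$ for some $a\in E$ \cite{Miller,DM}.
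\item[(F4)] (Puiseux's theorem with a parameter \cite{Paw}.) Let $F$ be a bounded semi-algebraic map on $J\times(0,\bar r)$, where $J$ is a nondegenerate interval. There are a nondegenerate compact subinterval $J'$ and an integer $m\geq1$ such that $F(s,\tau^m)$, considered for small $\tau>0$, extends analytically to a neighborhood of $J'\times\{0\}$.
\end{itemize}
We also use Ostrowski's theorem \cite{Ost}: a bounded sequence with $\|x^{k+1}-x^k\|\to0$ has a connected set of accumulation points. This set is then a single point or uncountable.

Consider a run of either algorithm. By (R1), $\Psi(x^{k+1})\leq\Psi(v^k)\leq\Psi(x^k)$. So the run is bounded, and $\Psi(x^k)$ decreases to a finite limit $\Psi^*$. Let $\Omega$ be the set of accumulation points, and put
\[
r_k=\Psi(x^k)-\Psi^*,\qquad\Delta_k=r_k-r_{k+1},\qquad t_k=\|v^k-x^k\|,\qquad\rho_{k+1}=\|x^{k+1}-v^k\|.
\]
Then $\alpha\rho_{k+1}^2\leq\Delta_k\to0$. If $x^{k_j}\to\bar x$, then $v^{k_j-1}\to\bar x$ as well. By (R3), $\Psi(\bar x)=\Psi^*$. By (R2) and the closedness of the limiting sub-differential, $\bar x$ is critical. This proves the assertions about boundedness and accumulation points in both theorems.

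If some $r_k=0$, then $t_j=\rho_{j+1}=0$ for all $j\geq k$. The run is then eventually constant, and all claims on convergence, length and rates hold. \emph{When proving these claims we therefore assume $r_k>0$ for all $k$.}

The first lemma is the estimate of \cite{AB}, made uniform on $\Omega$ as in \cite{BST}. It controls everything except the moves $t_k$.

\begin{lem}\label{lem:kl}
There is $\theta\in(0,1/2]$ such that, for all large $k$,
\begin{equation}
\rho_k\geq c\,r_k^{1-\theta},\qquad\dist(0,\partial\Psi(v^k))\geq c\,r_{k+1}^{1-\theta},\label{eq:low}
\end{equation}
\begin{equation}
\sum_{j\geq k}\Big(\sqrt{\Delta_j}+\rho_{j+1}+\Delta_jr_j^{\theta-1}\Big)\leq Kr_k^\theta.\label{eq:sum}
\end{equation}
If the run converges to a point where $\Psi$ has exponent $\theta_*$, one may take $\theta=\min\{\theta_*,1/2\}$.
\end{lem}
\begin{proof}
Cover the compact set $\Omega$ by finitely many open sets on which \eqref{eq:loj} holds. Let $\theta$ be the minimum of $1/2$ and their exponents. For large $k$, both $x^k$ and $v^k$ lie in the union, and their values exceed $\Psi^*$ by a small positive amount. Then \eqref{eq:low} follows from (R2) and $\Psi(v^k)-\Psi^*\geq r_{k+1}$.

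Put $a_j=\Delta_jr_j^{\theta-1}$. Concavity gives $\theta a_j\leq r_j^\theta-r_{j+1}^\theta$, so $\sum_{j\geq k}a_j\leq r_k^\theta/\theta$. By \eqref{eq:low},
\[
\Delta_j=a_jr_j^{1-\theta}\leq Ka_j\rho_j\leq Ka_j\sqrt{\Delta_{j-1}},
\]
and hence $2\sqrt{\Delta_j}\leq\sqrt{\Delta_{j-1}}+Ka_j$. Summation gives $\sum_{j>k}\sqrt{\Delta_j}\leq\sqrt{\Delta_k}+Kr_k^\theta$. Finally, $\sqrt{\Delta_k}\leq r_k^\theta$ for large $k$, and $\rho_{j+1}\leq\sqrt{\Delta_j/\alpha}$.
\end{proof}

Let $\ell(\delta)$ be the length of the interval $\{t\in[0,1]:\omega(t)\leq\delta\}$. Then $\ell(\delta)\to0$ as $\delta\downarrow0$. Moreover, $t<\ell(\delta)$ implies $\omega(t)\leq\delta$, and $\omega(t)\leq\delta<\omega(1)$ implies $t\leq\ell(\delta)$. For any nonnegative numbers $\delta_k$, Tonelli's theorem gives
\begin{equation}
\sum_k\ell(\delta_k)=\int_0^1\#\{k:\delta_k\geq\omega(t)\}\,dt.\label{eq:cake}
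\end{equation}

\begin{lem}\label{lem:count}
Let the gauge $N$ satisfy \eqref{eq:int}, and let $H$ be its comparison function. If $r_{k+1}\leq H(r_k)$ for all $k$ in a set $I$, then $\sum_{k\in I}\ell(\Delta_k)<\infty$.
\end{lem}
\begin{proof}
We may assume that $I$ is infinite and that $r_k\leq1/2$ on $I$. This excludes $N=1$, since $r_{k+1}>0$. Write $I=\{k_1<k_2<\cdots\}$ and $R_j=r_{k_j}$. Then $R_{j+1}\leq H(R_j)$ and $\sum_{i\geq j}\Delta_{k_i}\leq R_j$. By \eqref{eq:cake}, it suffices to show that
\[
n(\delta):=\#\{j:\Delta_{k_j}\geq\delta\}\leq KN(\delta).
\]
For the $\log\log$ gauge, $R_{j+1}\leq2^{-(1+c)^j}$. For the $\log$ gauge, $R_{j+1}\leq(1-c)^j$. In both cases the bound follows from $\Delta_{k_j}\leq R_j$.

For a power gauge, put $a=1/(1-\sigma)$. Convexity of $r^{1-a}$ gives $R_{j+1}^{1-a}\geq R_j^{1-a}+c(a-1)$, so
\begin{equation}
R_j\leq Kj^{-(1-\sigma)/\sigma}.\label{eq:decay}
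\end{equation}
For every $j$ we have $n(\delta)\leq j+R_j/\delta$. Take $j=\lceil\delta^{-\sigma}\rceil$.
\end{proof}

\subsection{The Explicit Policy}
\subsubsection{Proof of Proposition~\ref{prop:gauge}}
\begin{proof}
(i) Take $v,w$ as in Definition~\ref{def:gauge}, with $\eta$ small. Put $r=\Psi(v)-\Psi(\bar x)$ and $r^+=\Psi(w)-\Psi(\bar x)$. Since $H(r)\geq0$, we may assume $r^+>0$. Then $\alpha\|w-v\|^2\leq r-r^+<\eta$, so \eqref{eq:loj} applies at $w$. With (R2) it gives
\[
(r^+)^{2-2\theta}\leq K(r-r^+).
\]
For $\theta=1$ this is impossible when $\eta$ is small. For $1/2<\theta<1$ it gives $r^+\leq(Kr)^{1/(2-2\theta)}\leq r^{1+c}$. For $\theta=1/2$ it gives $r^+\leq Kr/(1+K)$. For $\theta<1/2$, each of the cases $r^+\leq r/2$ and $r^+>r/2$ gives $r-r^+\geq cr^{2-2\theta}$.

(ii) For critical $x$ and $\eta,r>0$, define
\[
h(x,\eta,r)=\sup\Big(\{0\}\cup\big\{\Psi(w)-\Psi(x):\ w\in\cR(v),\ \|v-x\|<\eta,\ \Psi(v)=\Psi(x)+r\big\}\Big).
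\]
This function is semi-algebraic and nondecreasing in $\eta$, and $0\leq h\leq r$. A gauge is valid at $x$ exactly when $h(x,\eta,r)\leq H(r)$ for some $\eta,c$ and all small $r$. By (F1) and part (i), some gauge is valid at $x$.

Apply (F3) to $h$ and to $r-h$. For each small $\eta$, exactly one of the following holds as $r\downarrow0$:
\begin{equation}
h=0;\qquad h\sim cr^a,\ a>1;\qquad h\sim cr,\ 0<c<1;\qquad r-h\sim cr^a,\ 1<a<2.\label{eq:types}
\end{equation}
Indeed, the remaining possibilities, $h=r$ and $r-h\sim cr^a$ with $a\geq2$, are incompatible with every gauge. The exponents $a$ lie in a finite set of rationals that does not depend on $(x,\eta)$. The least gauges compatible with the four cases are $1$, $\log\log(1/\delta)$, $\log(1/\delta)$ and $\delta^{-(1-1/a)}$. This least gauge is nondecreasing in $\eta$ and takes finitely many values. It is therefore constant for small $\eta$, and its value there is $N_x$.
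\end{proof}

\subsubsection{Construction of Divergent Runs}
We first find a surface of points on which the refinement is slow, bordered by an arc of critical points. The construction is modeled on Whitney's wing lemma \cite{Whitney}.

\begin{lem}\label{lem:wing}
Let $\cR$ be semi-algebraic and $N_\Psi\neq1$. There are a nondegenerate compact interval $J$, an injective continuous map $\xi:J\to\R^D$ with $\Psi\circ\xi$ equal to a constant $\lambda$, numbers $M\geq2$, $m\geq1$, $\Lambda>0$, $\bar r\in(0,1)$, and maps $v,w$ on $J\times(0,\bar r]$ with the following properties.
\begin{itemize}
\item[(W1)] $w(s,r)\in\cR(v(s,r))$ and $\Psi(v(s,r))=\lambda+r$.
\item[(W2)] With $v(s,0):=\xi(s)$, we have $\|v(s,r)-v(s',r')\|\leq\Lambda\big(|s-s'|+|r^{1/m}-r'^{1/m}|\big)$.
\item[(W3)] The number $r^+=\Psi(w(s,r))-\lambda$ satisfies $r^+\geq r^M$. In addition, $r^+\geq r/M$ if $N_\Psi=\log(1/\delta)$, and $r^+\geq r-Mr^{1/(1-\sigma)}$ if $N_\Psi=\delta^{-\sigma}$.
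\end{itemize}
\end{lem}
\begin{proof}
Call a pair of numbers $(r,r^+)$ \emph{$M$-slow} if $r^+>0$ and the additional inequality in (W3) holds. For the $\log\log$ gauge, only $r^+>0$ is required. For $x\in\dom\Psi$, let $V(x,M,r)$ be the set of points $v$ with $\Psi(v)=\Psi(x)+r$ for which some $w\in\cR(v)$ makes $(r,\Psi(w)-\Psi(x))$ an $M$-slow pair. Put
\[
S=\Big\{x\in\dom\Psi:\ \lim_{r\downarrow0}\dist\big(x,V(x,M,r)\big)=0\ \text{ for some }M\geq2\Big\},
\]
where the distance to the empty set is $+\infty$. Since $\sigma$ is rational, $S$ is semi-algebraic. The pairs $v,w$ above satisfy $\alpha\|w-v\|^2\leq r$ and $0<\Psi(w)-\Psi(x)\leq r$. By (R2), every point of $S$ is therefore critical.

We claim that $S$ is infinite. By Proposition~\ref{prop:gauge}(ii) and the definition of $N_\Psi$, infinitely many critical points $x$ have $N_x=N_\Psi$. Fix one of them and a small $\eta$, and write $h=h(x,\eta,r)$. By \eqref{eq:types}, $0<h<r$ for small $r$. By (F2), there are semi-algebraic curves $v(r),w(r)$, admissible in the definition of $h$, with
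\[
\Psi(w(r))-\Psi(x)\geq h-\tfrac12\min\{h,r-h\}.
\]
By \eqref{eq:types}, the corresponding pairs are $M$-slow for a fixed $M$ and all small $r$. The bounded curve $v(r)$ has a limit $x'$ as $r\downarrow0$, with $\|x'-x\|\leq\eta$. Also $w(r)\to x'$, so (R3) gives $\Psi(x')=\Psi(x)$. Hence $x'\in S$. Since $\eta$ is arbitrarily small, $x$ lies in the closure of $S$. This closure is thus infinite, and so is $S$.

Take an injective continuous semi-algebraic arc $\xi(s)$ in $S$. Select semi-algebraically a corresponding $M(s)$, and $\bar r(s)\in(0,1)$ such that $\dist(\xi(s),V(\xi(s),M(s),r))\leq1$ for $r\leq\bar r(s)$. By (F1) and (F2), there is a nondegenerate compact interval $J$ on which $\Psi\circ\xi$ is constant and $M(\cdot),\bar r(\cdot)$ are continuous. Put $M=\max_JM(s)$ and $\bar r=\min_J\bar r(s)$.

Select semi-algebraically $v(s,r)\in V(\xi(s),M(s),r)$, together with a corresponding $w(s,r)$, so that
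\[
\|v(s,r)-\xi(s)\|\leq\dist\big(\xi(s),V(\xi(s),M(s),r)\big)+r.
\]
Then (W1) and the additional inequalities in (W3) hold. The map $v$ is bounded, and $v(s,r)\to\xi(s)$ as $r\downarrow0$.

Apply (F4) to the map $(v,r^+)$, and shrink $J$ and $\bar r$. The analytic extension of $v(s,\tau^m)$ is Lipschitz on a compact rectangle, which gives (W2). The extension of $r^+(s,\tau^m)$ is positive for $\tau>0$. It therefore has the form $\tau^j\varphi(s,\tau)$, where $\varphi$ is analytic and $\varphi(\cdot,0)$ is nonnegative and not identically zero. Shrink $J$ so that $\varphi(\cdot,0)>0$ on $J$, and enlarge $M$ so that $M>j/m$. Then $r^+\geq r^M$ once $\bar r$ is small.
\end{proof}

The module now follows this surface downwards, while it spends the available decrease on moving along the arc.

\begin{lem}\label{lem:div}
Let $\cR$ be semi-algebraic and $N_\Psi\neq1$. Let $N$ be $N_\Psi$ or $\log\log(1/\delta)$, and let $\omega$ have an order and violate \eqref{eq:int}. Then there are a continuous map $\cA:\R^D\to\R^D$ and a sequence $\{x^k\}\subset\dom\Psi$ whose accumulation points form a nondegenerate arc, such that $u^k=\cA(x^k)$ satisfies
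\[
x^{k+1}\in\cR(u^k),\qquad\Psi(x^k)>\Psi(u^k),\qquad\Psi(x^k)-\Psi(u^k)\geq\omega(\|u^k-x^k\|).
\]
If $N=\log\log(1/\delta)$ and $\nu>0$ is given, one can also ensure $\Psi(x^k)-\Psi(u^k)\geq\nu\|u^k-x^k\|\,\|x^{k+1}-u^k\|$.
\end{lem}
\begin{proof}
\emph{Step 1: the levels.} Use the notation of Lemma~\ref{lem:wing}. From a small $q_0>0$, define
\[
\begin{array}{lll}
\delta_k=q_k^M/2,&q_{k+1}=\delta_k^3,&\text{if }N=\log\log(1/\delta),\\[2pt]
\delta_k=q_k/(2M),&q_{k+1}=\delta_k,&\text{if }N=\log(1/\delta),\\[2pt]
\delta_k=Mq_k^a,&q_{k+1}=q_k-2\delta_k,&\text{if }N=\delta^{-\sigma},\ a=1/(1-\sigma).
\end{array}
\]
Both sequences are positive and decrease to $0$. By (W3), for every $s\in J$,
\begin{equation}
\Psi(w(s,q_k))-(\lambda+q_{k+1})\geq\delta_k.\label{eq:gain}
\end{equation}
In the first case $\delta_{k+1}\geq\delta_k^{3M+1}$, and in the second $\delta_k$ is geometric. In the third, $q_{k+1}\geq q_k/2$, so $q_{k+1}^{1-a}-q_k^{1-a}\leq K$ and $\delta_k\geq c(k+1)^{-1/\sigma}$. In all cases, $\#\{k:\delta_k\geq\delta\}\geq cN(\delta)$ for small $\delta$. The failure of \eqref{eq:int} forces $\omega(t)\to0$ as $t\downarrow0$, and the integral diverges at $0$. By \eqref{eq:cake}, the numbers $\ell_k=\ell(\delta_k)$ satisfy
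\begin{equation}
\ell_k\to0,\qquad\sum_k\ell_k=\infty.\label{eq:divsum}
\end{equation}

\emph{Step 2: the cost of staying on the surface.} Set $\sigma=0$ for the two logarithmic gauges, and put
\[
e_k=\Lambda\big(q_k^{1/m}-q_{k+1}^{1/m}\big)+\sqrt{(q_k-q_{k+1})/\alpha}.
\]
We claim that $e_k\leq K\delta_k^{\sigma+2\kappa}$ for some $\kappa>0$. For the logarithmic gauges this follows from $q_k\leq K\delta_k^{1/M}$. For a power gauge, the second term is $K\delta_k^{1/2}$ and $\sigma<1/2$. The first term is at most
\[
\Lambda q_k^{1/m-1}(q_k-q_{k+1})=K\delta_k^{\sigma+1/(ma)}.
\]
This proves the claim.

The order of $\omega$ is at least $1/\sigma$, where $1/0=\infty$. Otherwise $\omega(t)\geq t^{p'}$ near $0$ for a finite $p'$ with $p'\sigma<1$, and \eqref{eq:int} would hold. Thus $\omega(t)\leq t^{1/(\sigma+\kappa)}$ near $0$. For large $k$ we conclude that
\begin{equation}
\ell_k\geq\delta_k^{\sigma+\kappa}\geq4e_k.\label{eq:over}
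\end{equation}

\emph{Step 3: the run.} Let a point move back and forth between the ends of $J$ at unit speed, and let $s_k$ be its position at time $\sum_{j<k}\ell_j/(2\Lambda)$. Then $\Lambda|s_{k+1}-s_k|\leq\ell_k/2$. By \eqref{eq:divsum}, every point of $J$ is an accumulation point of $\{s_k\}$. Define
\[
u^k=v(s_k,q_k),\qquad x^{k+1}=w(s_k,q_k)\in\cR(u^k).
\]
By (R1) and \eqref{eq:gain}, $\alpha\|x^{k+1}-u^k\|^2\leq q_k-q_{k+1}$. So (W2) and \eqref{eq:over} give, for large $k$,
\[
\|u^{k+1}-x^{k+1}\|\leq\Lambda|s_{k+1}-s_k|+e_k\leq\tfrac34\ell_k<\ell_k.
\]
Together with \eqref{eq:gain}, this yields
\[
\Psi(x^{k+1})-\Psi(u^{k+1})\geq\delta_k\geq\omega(\|u^{k+1}-x^{k+1}\|).
\]
In the $\log\log$ case we also have, for large $k$,
\[
\nu\|u^{k+1}-x^{k+1}\|\,\|x^{k+2}-u^{k+1}\|\leq\nu\sqrt{q_{k+1}/\alpha}=\nu\delta_k^{3/2}/\sqrt\alpha\leq\delta_k.
\]
Since $x^{k+1}-\xi(s_k)\to0$, the set of accumulation points is $\xi(J)$. Discard finitely many terms, so that all the inequalities hold from the start.

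The values $\Psi(x^k)$ decrease strictly and exceed $\lambda$. So the points $x^k$ are distinct and lie outside $\xi(J)$. Define $\cA(x^k)=u^k$, and let $\cA$ be the identity on $\xi(J)$. Because $u^k-x^k\to0$, this map is continuous on the closed set $\{x^k\}\cup\xi(J)$. Tietze's theorem extends it to $\R^D$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:val}}
\begin{proof}
(i) We have $\omega(t_k)\leq\Delta_k$, so $t_k\leq\ell(\Delta_k)$ for large $k$, and $t_k\to0$. Hence $\|x^{k+1}-x^k\|\leq t_k+\rho_{k+1}\to0$. Suppose that the run does not converge. Then $\Omega$ is uncountable, so it contains a point $\bar x$ at which some valid gauge satisfies \eqref{eq:int}. Take $H$ and $\eta$ from Definition~\ref{def:gauge}, and let $I$ be the set of all sufficiently large $k$ with $\|v^k-\bar x\|<\eta$. Since $H$ is nondecreasing near $0$,
\[
r_{k+1}\leq H(\Psi(v^k)-\Psi^*)\leq H(r_k)\qquad(k\in I).
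\]
Lemmas~\ref{lem:kl} and~\ref{lem:count} now give $\sum_{k\in I}\|x^{k+1}-x^k\|<\infty$.

Every large $k$ with $\|x^k-\bar x\|<\eta/2$ belongs to $I$. Choose a large $k_0$ with
\[
\|x^{k_0}-\bar x\|<\eta/4,\qquad\sum_{k\in I,\ k\geq k_0}\|x^{k+1}-x^k\|<\eta/4.
\]
By induction, $\|x^k-\bar x\|<\eta/2$ and $k\in I$ for all $k\geq k_0$. The run then has finite length, a contradiction.

(ii) If \eqref{eq:int} holds for $N_\Psi$, apply (i). If it fails, then $N_\Psi\neq1$. Lemma~\ref{lem:div} with $N=N_\Psi$ gives the required run, in which every proposal is accepted.
\end{proof}

\subsection{The Implicit Policy}
\subsubsection{Proof of Proposition~\ref{prop:ifima}}
\begin{proof}
Put $t=\|\tilde u-x\|$. The definition of the proximal mapping and the smoothness of $f$ give
\[
g(x)\geq g(\tilde u)+\Big\langle\frac{z-\tilde u}\gamma,x-\tilde u\Big\rangle-\frac{t^2}{2\gamma},\qquad f(x)\geq f(\tilde u)+\langle\nabla f(\tilde u),x-\tilde u\rangle-\frac L2t^2.
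\]
Their sum is $\Psi(x)-\Psi(\tilde u)\geq\langle d,x-\tilde u\rangle+(\mu-\beta)t^2$. If $\|d\|\leq Ct$, the right side is at least $(\mu-C-\beta)t^2$. For $\mu-C>\beta$, a run of iFIMA is therefore a run of Alg.~\ref{alg:val} with proposals $v^k$ and a quadratic $\omega$. It is also a run of Alg.~\ref{alg:res} with $\nu=\mu-C-\beta$. It converges by Theorem~\ref{thm:val}(i), (F1) and Proposition~\ref{prop:gauge}(i).

Now let $\mu-C\leq\beta$. Since $2C<\mu$, we have $\mu<2\beta$. Take $f(x)=-Lx^2/2$ and $g=\chi_{\{-1,1\}}$. At $x=-1$ we have $z=\gamma(2\beta-\mu)u-\gamma\mu$. So the module can choose $u$ with $z=2\gamma(C+\beta-\mu)\geq0$. Then $\tilde u=1$ belongs to $\prox_{\gamma g}(z)$, and it is the only element unless $\mu-C=\beta$. Moreover,
\[
d=\frac{z-1}\gamma-L+2\mu=2C=C|\tilde u-x|.
\]
Thus $\tilde u=1$ is accepted, and the PG step leaves it fixed. By symmetry, the next iteration can return to $-1$.
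\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:res}}
\begin{proof}
The $k$-th term of \eqref{eq:regret} vanishes unless $u^k$ is rejected with $G>0$. In that case $x^k$ and $u^k$ lie in the bounded set $\{\Psi\leq\Psi(x^0)\}$. Since test (a) fails,
\[
\Psi(x^{k+1})-\Psi(u^k)\leq G<\nu\rho_k\|u^k-x^k\|\leq K\rho_k.
\]
The $\rho_k$ are summable, either by \eqref{eq:sum} or because they are eventually zero. This proves \eqref{eq:regret}.

(i) By \eqref{eq:sum}, it suffices to show $\sum_kt_k<\infty$. Only large indices with accepted proposals matter. If test (a) holds, then \eqref{eq:low} gives
\[
t_k\leq\sqrt{\Delta_k/\nu}+\frac{\Delta_k}{\nu\rho_k}\leq K\big(\sqrt{\Delta_k}+\Delta_kr_k^{\theta-1}\big),
\]
which is summable by \eqref{eq:sum}. If test (b) holds, then
\begin{equation}
t_k\leq\ell(\Delta_k)\qquad\text{and}\qquad t_k\leq\frac{\Delta_k}{\nu\rho_{k+1}}\leq K\Delta_kr_{k+1}^{\theta-1}.\label{eq:two}
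\end{equation}
For the variant in Remark~\ref{rem:sub}, the same final bound follows from the second inequality in \eqref{eq:low}. Each such index belongs to one of three classes.
\begin{enumerate}
\item $r_{k+1}\geq r_k/2$. Then $t_k\leq K\Delta_kr_k^{\theta-1}$, which is summable by \eqref{eq:sum}.
\item $r_k^{1+\theta}<r_{k+1}<r_k/2$. Then $t_k\leq Kr_k\,r_k^{-(1+\theta)(1-\theta)}=Kr_k^{\theta^2}$. From one index of this class to the next, $r_k$ is at least halved. So these terms are bounded by a geometric series.
\item $r_{k+1}\leq r_k^{1+\theta}$. Apply Lemma~\ref{lem:count} with $H(r)=r^{1+\theta}$. By \eqref{eq:loglog} and the first bound in \eqref{eq:two}, these terms are summable.
\end{enumerate}
The run thus has finite length. Its limit $x^*$ is critical and has value $\Psi^*$, and \eqref{eq:regret} gives $\Psi^*\leq\liminf_k\Psi(u^k)$.

(ii) If $N_\Psi\neq1$, apply Lemma~\ref{lem:div} with $N=\log\log(1/\delta)$. It gives a divergent run in which every proposal passes test (b).

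Let $N_\Psi=1$. The bounds on $t_k$ above show that $t_k\to0$ for every forcing function. If the run did not converge, $\Omega$ would be uncountable and would contain a point $\bar x$ at which the gauge $1$ is valid. For a large $k$ with $v^k$ close to $\bar x$, we would get $r_{k+1}\leq0$. This contradicts $r_{k+1}>0$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Since $v^k\to x^*$, Proposition~\ref{prop:gauge}(i) gives $r_{k+1}\leq H(r_k)$ for all large $k$. For $\theta=1$ this rules out $r_k>0$ for all $k$, so the run is eventually constant. For $1/2\leq\theta<1$, the $r_k$ decay geometrically. In both algorithms, Lemma~\ref{lem:kl} with exponent $1/2$ and the acceptance tests give $t_k+\rho_{k+1}\leq Kr_k^{1/p}$. This proves linear convergence.

Let $\theta<1/2$. The argument for \eqref{eq:decay} gives $r_k\leq Kk^{-1/(1-2\theta)}=Kk^{1-p_\theta}$. In Alg.~\ref{alg:val} we have $t_j+\rho_{j+1}\leq K\Delta_j^{1/p}$. H\"older's inequality yields
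\[
\sum_{j=k}^{2k-1}\Delta_j^{1/p}\leq k^{1-1/p}r_k^{1/p}\leq Kk^{1-p_\theta/p}.
\]
For $p<p_\theta$, the claim follows by summing this bound over $k,2k,4k,\dots$.

In Alg.~\ref{alg:res}, consider the steps from index $k$ on. By \eqref{eq:sum}, the refinements, the moves accepted by (a), and the moves of the first class have total length at most $Kr_k^\theta$. Every other move has $t_j\leq Kr_j^{1/p}$ and $r_{j+1}<r_j/2$. These moves have total length at most $Kr_k^{1/p}$. Hence $\|x^k-x^*\|\leq Kr_k^{\min\{\theta,1/p\}}$.
\end{proof}

\subsection{Multi-block Refinements}
\subsubsection{Proof of Corollary~\ref{cor:block}}
\begin{proof}
We follow the computations of \cite{BST}. Put $p_i=\nabla_if(w_{<i},v_{\geq i})$. The point $w_i$ minimizes
\[
g_i(\zeta)+\langle p_i,\zeta-v_i\rangle+\frac1{2\gamma_i}\|\zeta-v_i\|^2
\]
over $\zeta$. A minimizer exists because $\Psi$ is bounded below and $\gamma_i<1/L$, so that this function is coercive.

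Compare $w_i$ with $\zeta=v_i$ and use the descent lemma for $f$. The $i$-th update lowers $\Psi$ by at least $\alpha\|w_i-v_i\|^2$, where $\alpha=(1/\gamma_+-L)/2$. Summing over $i$ gives (R1).

The optimality conditions show that the vector with blocks $(v_i-w_i)/\gamma_i+\nabla_if(w)-p_i$ belongs to $\partial\Psi(w)$. Its norm is at most $(1/\gamma_-+\sqrt nL)\|w-v\|$, which gives (R2).

If $v,w\to x$, comparison with $\zeta=x_i$ gives $\limsup g_i(w_i)\leq g_i(x_i)$. Lower semi-continuity of the $g_i$ and continuity of $f$ then give (R3). Semi-algebraicity follows from (F2).
\end{proof}

\begin{thebibliography}{99}
\bibitem{FIMA} R.~Liu, S.~Cheng, Y.~He, X.~Fan, Z.~Lin, and Z.~Luo, ``On the convergence of learning-based iterative methods for nonconvex inverse problems,'' arXiv:1808.05331. Our comments and numbering refer to the version of August 2018.
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.
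\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, pp.~531--547, 2005.
\bibitem{AB} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, pp.~5--16, 2009.
\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, pp.~459--494, 2014.
\bibitem{FGP} P.~Frankel, G.~Garrigos, and J.~Peypouquet, ``Splitting methods with variable metric for Kurdyka-{\L}ojasiewicz functions and general convergence rates,'' \emph{J. Optim. Theory Appl.}, vol.~165, pp.~874--900, 2015.
\bibitem{JKM} X.~Jia, C.~Kanzow, and P.~Mehlitz, ``Convergence analysis of the proximal gradient method in the presence of the Kurdyka-{\L}ojasiewicz property without global Lipschitz assumptions,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
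\bibitem{KL} C.~Kanzow and L.~Lehmann, ``Convergence of nonmonotone proximal gradient methods under the Kurdyka-{\L}ojasiewicz property without a global Lipschitz assumption,'' arXiv:2411.12376.
\bibitem{JW} X.~Jia and K.~Wang, ``Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-{\L}ojasiewicz property,'' arXiv:2612.50481.
\bibitem{QP} Y.~Qian and S.~Pan, ``A superlinear convergence framework for Kurdyka-{\L}ojasiewicz optimization,'' arXiv preprint, 2022.
\bibitem{LL} H.~Li and Z.~Lin, ``Accelerated proximal gradient methods for nonconvex programming,'' in \emph{NIPS}, 2015.
\bibitem{LZLV} Q.~Li, Y.~Zhou, Y.~Liang, and P.~K. Varshney, ``Convergence analysis of proximal gradient with momentum for nonconvex optimization,'' in \emph{ICML}, 2017.
\bibitem{TSP} A.~Themelis, L.~Stella, and P.~Patrinos, ``Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms,'' \emph{SIAM J. Optim.}, vol.~28, pp.~2274--2303, 2018.
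\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{Heaton} H.~Heaton, X.~Chen, Z.~Wang, and W.~Yin, ``Safeguarded learned convex optimization,'' in \emph{AAAI}, 2023.
\bibitem{ZYLC} Q.~Zhang, X.~Ye, H.~Liu, and Y.~Chen, ``A novel learnable gradient descent type algorithm for non-convex non-smooth inverse problems,'' arXiv:2003.06748.
\bibitem{SO} M.~Sucker and P.~Ochs, ``A generalization result for convergence in learning-to-optimize,'' arXiv:2410.07704.
\bibitem{LP} G.~Li and T.~K. Pong, ``Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol.~18, pp.~1199--1232, 2018.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, pp.~556--572, 2007.
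\bibitem{DM} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.
\bibitem{Miller} C.~Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, pp.~79--94, 1994.
\bibitem{Paw} W.~Paw{\l}ucki, ``Le th\'eor\`eme de Puiseux pour une application sous-analytique,'' \emph{Bull. Polish Acad. Sci. Math.}, vol.~32, pp.~555--560, 1984.
\bibitem{Ost} A.~M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd ed. Academic Press, 1966.
\bibitem{Whitney} H.~Whitney, ``Tangents to an analytic variety,'' \emph{Ann. of Math.}, vol.~81, pp.~496--549, 1965.
\end{thebibliography}
\end{document}
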